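# An exact condition for scalable decentralized LTI $\mathscr H_2$ control of scalar networks with sparse cycles and delayed minimum-phase actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipativity-based synthesis of decentralized $\mathscr H_2$ controllers gives only sufficient conditions, and fixed-mode tests do not say how the cost grows with network size. This paper determines exactly when decentralized linear time-invariant (LTI) controllers can keep the $\mathscr H_2$ cost of every subsystem bounded independently of network size. The networks are discrete-time and heterogeneous, with one measured scalar signal per subsystem, uniformly bounded local data, and actuators that are minimum phase up to a delay. Their cycles must be sparse, as in trees and rings. The condition is that a sum over paths of geometric means of the coupling gains is bounded. It involves neither the subsystems' own dynamics nor the actuator delays. When it holds, controllers of bounded order are constructed explicitly. For strings with identical couplings, we also obtain the exact exponential growth rate of the optimal cost.

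## 1. Introduction

Decentralized controllers need no communication, which makes them attractive for large interconnected systems. They are useful there only if the performance of each subsystem does not deteriorate as the network grows.

Building on Langbort et al. (2004), Steentjes, Lazar and Van den Hof (2020) derived structured linear matrix inequalities (LMIs) for distributed $\mathscr H_2$ synthesis on arbitrary graphs. Their decentralized version is convex once static supply functions have been fixed on the edges. If it fails, one cannot tell whether the cause is the choice of supply functions, the method, or the absence of communication.

Wang and Davison (1973) characterized decentralized LTI stabilizability by fixed modes. Miller and Davison (2011) showed that periodic controllers can approach centralized LQR performance for strongly connected plants. Both results concern a plant of fixed size. Quadratic invariance makes optimal synthesis convex (Rotkowitz and Lall, 2006; Lessard and Lall, 2016), but generally fails for coupled subsystems without communication. The size-independent guarantees of Shin et al. (2023) and Zhou and Matias (2026) require communication over several hops.

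Limits to scalability are known for lattices (Bamieh et al., 2012) and, through Bode-type integrals, for vehicle strings (Seiler et al., 2004; Middleton and Braslavsky, 2010). Closest to this paper is Pates (2024), who showed that non-identical controllers can remove the poor scaling of platoons. Two ideas used below have precursors there: controllers that offset one another's amplification, and a triangular factorization of the closed loop. These works give limitations or designs for particular models. To our knowledge, no matching necessary and sufficient condition is available.

In this paper we give such a condition for a polynomial form of the dynamic-network model of Van den Hof et al. (2013). We assume bounded local data, delayed minimum-phase actuators and sparse cycles. This class is narrower than that of Steentjes et al. (2020), but contains their oscillator benchmark. Let $c_P$ and $c_{\bar P}$ be the products of the couplings along a path $P$ in its two directions. Then scalable decentralized LTI control exists if and only if

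$$\max_i\sum_{P\text{ starting at }i}\exp\left(\frac1{2\pi}\int_{-\pi}^{\pi}\log\max\{|c_P|^2,|c_{\bar P}|^2\}\,\mathrm d\omega\right)$$

is bounded over the family of networks. Necessity covers controllers of any order. Sufficiency needs only controllers of bounded order.

Section 2 introduces the model and proves a lower bound for all decentralized LTI controllers. Section 3 contains the main theorem and the controller construction. Section 4 gives examples, and Section 5 concludes.

### Basic nomenclature

The symbol $\zeta$ denotes both the backward shift and a complex variable, and $\mathbb D$ is the closed unit disc. A real rational matrix is *causal* if it has no pole at $0$, and *stable* if it has no pole in $\mathbb D$. The mean of $f$ over the unit circle is $\langle f\rangle$. The $\mathscr H_2$ and $\mathscr H_\infty$ norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and a prime denotes $\mathrm d/\mathrm d\zeta$.

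For the integer $r$ fixed below, $[f]$ is the Taylor polynomial of $f$ at $0$ of degree less than $r$. We write $f\equiv g$ if $[f]=[g]$. Paths do not repeat vertices, and $|P|$ is the number of edges of $P$.

## 2. Preliminaries

A network consists of $L$ subsystems on the vertices of an undirected graph. Subsystem $i$ is described by

$$a_i(\zeta)w_i=\sum_{j\sim i}c_{ij}(\zeta)w_j+b_i(\zeta)u_i+d_i. \tag{1}$$

All signals are scalar. The coefficients are real polynomials with $a_i(0)=1$ and $c_{ij}(0)=b_i(0)=0$. A coupling may vanish in one direction, and subsystems may be unstable. The $d_i$ are independent Gaussian white noises of unit variance. The measured output is $w_i$, and the performance output is $z_i=\operatorname{col}(w_i,u_i)$.

We consider a family $\mathscr F$ of networks that satisfies two assumptions with one integer $r\ge2$.

**Assumption 2.1 (local data).** Every vertex has at most $r$ neighbours. All polynomials in (1) have degree and $\mathscr H_\infty$ norm at most $r$. Moreover, $b_i=\zeta^{\tau_i}\beta_i$ with $1\le\tau_i\le r$ and $|\beta_i|\ge1/r$ on $\mathbb D$.

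**Assumption 2.2 (sparse cycles).** For every $R$, all but finitely many networks in $\mathscr F$ have a vertex set $S$ that meets every cycle and has at most $r$ elements in each ball of radius $R$.

Assumption 2.2 holds for trees, rings and graphs with a bounded number of independent cycles. It also holds for arbitrary bounded-degree graphs whose edges are replaced by increasingly long strings.

A decentralized LTI controller is $u=K(w+e)$, where $K=\operatorname{diag}(K_i)$ is causal and $e$ is a measurement error. It is *stabilizing* if the map $(d,e)\mapsto z$ is stable. Put $A=\operatorname{diag}(a_i)$, $B=\operatorname{diag}(b_i)$, $C=(c_{ij})$ and

$$M:=A-C-BK,\qquad G:=M^{-1}.$$

Then $G(0)=I$, and

$$w=Gd+\big(G(A-C)-I\big)e,\qquad u=B^{-1}\big((A-C)w-d\big). \tag{2}$$

The closed loop is causal. Also, $B^{-1}$ has no pole in $\mathbb D\setminus\{0\}$ and has norm at most $r$ on the circle. Hence $K$ is stabilizing if and only if $G$ is stable. In that case the closed-loop $\mathscr H_\infty$ norm is at most $\|G\|_\infty$ times a constant that depends only on $r$.

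**Definition 2.3.** Let $e=0$. The *local cost* $J_i$ is the asymptotic mean square of $w_i$ when all disturbances act, plus that of the whole vector $w$ when only $d_i$ acts. For a stabilizing LTI controller,

$$J_i=\sum_j\big(\|G_{ij}\|_2^2+\|G_{ji}\|_2^2\big).$$

### 2.1 Interconnected-system analysis

For a path $P=(v_0,\dots,v_n)$, let $c_P:=c_{v_nv_{n-1}}\cdots c_{v_1v_0}$, and let $\bar P$ be the reversed path. Define

$$\mu(P):=\exp\big\langle\log\max\{|c_P|,|c_{\bar P}|\}\big\rangle,\qquad \sigma:=\max_i\sum_{P\text{ from }i}\mu(P)^2. \tag{3}$$

Paths of length zero have $\mu=1$, and $\mu=0$ if both products vanish. Clearly $\mu(P)\le r^{|P|}$, and $\mu$ is submultiplicative under concatenation.

Let $\kappa_k(i)$ be the sum of $\mu(P)^2$ over the paths of length $k$ from $i$, and let $\kappa_k:=\max_i\kappa_k(i)$. Then

$$\kappa_{k+l}(i)\le\kappa_k(i)\,\kappa_l,\qquad \kappa_1\le r^3. \tag{4}$$

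**Lemma 2.4.** Let $s\ge1$ and $n=\lceil2s^2\rceil$. If $\sum_{k=0}^n\kappa_k(i)\le s$ for all $i$, then $\kappa_k\le2s\,2^{-k/n}$ for all $k$.

*Proof.* By (4), $\kappa_n(i)\le s\,\kappa_k(i)$ for $0\le k\le n$. Summing over $k$ gives $(n+1)\kappa_n\le s^2$, so $\kappa_n\le\frac12$. Now iterate (4). ∎

The next result is a Bode-type bound that ties together the two directions of a path. It holds on any graph.

**Proposition 2.5.** Let $K$ be a stabilizing decentralized LTI controller, and let $P$ be a path from $i$ to $j$.

1. If $P$ is the only path from $i$ to $j$, then $\mu(P)^2\le\|G_{ji}\|_2^2+\|G_{ij}\|_2^2$.
2. For all $n,\gamma,\varepsilon>0$ there is an integer $\ell=\ell(r,n,\gamma,\varepsilon)$ with the following property. Suppose that $|P|\le n$, that every other path from $i$ to $j$ has length at least $\ell$, and that all local costs are at most $\gamma$. Then
$$\mu(P)^2\le4\big(\|G_{ji}\|_2^2+\|G_{ij}\|_2^2\big)+\varepsilon.$$

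*Proof.* For a path $Q$, let $M_{\setminus Q}$ be $M$ with the rows and columns of its vertices deleted. The path expansion of a cofactor (Mason, 1956) gives

$$G_{ji}=\sum_{Q:\,i\to j}c_QF_Q,\qquad G_{ij}=\sum_{Q:\,i\to j}c_{\bar Q}F_Q,\qquad F_Q:=\frac{\det M_{\setminus Q}}{\det M}. \tag{5}$$

By Jacobi's identity, $F_Q$ is the principal minor of $G$ on the vertices of $Q$. Hence $F_Q$ is stable and $F_Q(0)=1$. The controller thus acts on both directions through the same factor.

(1) The arithmetic–geometric mean inequality and Jensen's formula give

$$\|G_{ji}\|_2^2+\|G_{ij}\|_2^2\ge\big\langle|F_P|^2\max\{|c_P|,|c_{\bar P}|\}^2\big\rangle\ge|F_P(0)|^2\mu(P)^2.$$

(2) Choose $\rho<\rho_1<1$ with $\rho^{2nr}\ge\frac12$. On $|\zeta|\le\rho_1$, the entries of $G$ are bounded by $(\gamma/(1-\rho_1^2))^{1/2}$. Therefore

$$\Delta:=\operatorname{col}(G_{ji}-c_PF_P,\ G_{ij}-c_{\bar P}F_P)$$

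is bounded there in terms of $r,n,\gamma$. By (5), $\Delta$ vanishes at $0$ to order at least $\ell$. For large $\ell$, the Schwarz lemma gives $|\Delta|^2\le\varepsilon/4$ on $|\zeta|=\rho$.

Let $\mu_\rho$ be defined like $\mu(P)$, but on the circle of radius $\rho$. The argument of part (1) on that circle gives

$$\mu_\rho^2\le2\big(\|G_{ji}\|_2^2+\|G_{ij}\|_2^2\big)+\varepsilon/2.$$

The function $\xi\mapsto\log\max\{|\xi^{nr}c_P(1/\xi)|,|\xi^{nr}c_{\bar P}(1/\xi)|\}$ is subharmonic. Comparing its means on $|\xi|=1/\rho$ and $|\xi|=1$ yields $\mu_\rho\ge\rho^{nr}\mu(P)$. Thus $\mu(P)^2\le2\mu_\rho^2$. ∎

**Example 2.6.** Consider a string with $a_i=1$, $b_i=\zeta$ and

$$c_{i+1,i}=\alpha\zeta(1+\zeta),\qquad c_{i,i+1}=\alpha\zeta(1-\zeta),\qquad\alpha>0.$$

Here $\mu(P)=\Lambda^{|P|}$, where

$$\Lambda=\alpha\exp\Big(\frac2\pi\int_0^{\pi/2}\log\big(2\cos\tfrac\omega2\big)\,\mathrm d\omega\Big)\approx1.7916\,\alpha.$$

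The integral is Catalan's constant. For $\alpha=0.8$ and $L=100$, every stabilizing decentralized LTI controller has $\|G\|_2^2\ge\Lambda^{198}>10^{30}$. Either direction of coupling on its own would give $\Lambda=\alpha<1$.

## 3. Decentralized $\mathscr H_2$ controller synthesis

### 3.1 Exact existence conditions

The main result says that, under our assumptions, Proposition 2.5 describes the only obstruction to scalability.

**Theorem 3.1.** Let $\mathscr F$ be a family of networks (1) that satisfies Assumptions 2.1 and 2.2. The following statements are equivalent.

- **(a)** There is a $\gamma$ such that every network in $\mathscr F$ has a stabilizing decentralized LTI controller, of any order, with $\max_iJ_i\le\gamma$.
- **(b)** $\sup_{\mathscr F}\sigma<\infty$.
- **(c)** There is a $\gamma$ such that every network in $\mathscr F$ has a stabilizing decentralized LTI controller for which the orders of the $K_i$ and the $\mathscr H_\infty$ norm of $(d,e)\mapsto z$ are at most $\gamma$.

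In case (c), the squared $\mathscr H_2$ norm of $(d,e)\mapsto z$ is at most $2\gamma^2L$.

*Proof.* The last assertion holds because $(d,e)$ has $2L$ components. Statement (c) implies (a), since $J_i\le2\|G\|_\infty^2$. That (b) implies (c) is proved in Section 3.3. We show here that (a) implies (b).

Put $s=4\gamma+1$, $n=\lceil2s^2\rceil$ and $\varepsilon=r^{-n-1}$. Take $\ell$ from Proposition 2.5(2) and put $t=r^{\ell+2}$. Choose $k$ so large that

$$(k+1)^{2t}\,r^{6t}\,(2s)^{2t+1}\,2^{-(k-2t)/n}\le\tfrac12. \tag{6}$$

These numbers depend only on $r$ and $\gamma$. Take $S$ from Assumption 2.2 with $R=k+\ell$. The finitely many exceptional networks have finite $\sigma$ and can be ignored.

Let $S^+$ consist of the vertices within distance $\ell$ of $S$, and let $H$ be the forest left after deleting $S^+$. If $P$ is a path in $H$, any other path with the same ends must visit $S$, and so has length at least $\ell$. There are at most $r^{n+1}$ paths in $H$ of length at most $n$ from a given vertex $i$, and their endpoints are distinct. By Proposition 2.5(2), their values of $\mu^2$ sum to at most $4J_i+1\le s$. Lemma 2.4, applied in $H$, gives

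$$\kappa_l^H\le2s\,2^{-l/n}\quad\text{for all }l.$$

Now consider a path of length $k$ in the full graph. At most $r$ vertices of $S$ lie within distance $k+\ell$ of its start. The path therefore has at most $t$ vertices in $S^+$, and at most $2t$ of its edges touch $S^+$.

There are at most $(k+1)^{2t}$ choices for the positions of these edges along the path. The remaining edges form at most $2t+1$ paths in $H$, of total length at least $k-2t$. Summing piece by piece, using submultiplicativity and $\kappa_1\le r^3$, bounds $\kappa_k$ by the left side of (6). Hence $\kappa_k\le\frac12$, and (4) gives $\sigma\le2\sum_{l<k}r^{3l}$. ∎

**Remark 3.2.** Neither the sparsity of cycles nor the minimum-phase condition can simply be omitted.

For the first, take $a_i=1$ and a chain of diamonds $v_k\to\{p_k,q_k\}\to v_{k+1}$. Let the coupling on $q_k\to v_{k+1}$ be $-2\zeta$, the other forward couplings $2\zeta$, and all backward couplings zero. Then $\sigma$ grows exponentially. But $C^3=0$, so $K=0$ satisfies (c).

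For the second, take a one-directional string with $a_i=1-\frac{15}8\zeta$, $c_{i+1,i}=\zeta/2$ and $b_i=\zeta(1-2\zeta)$. Then $\sigma$ is bounded. But $B(\frac12)=0$ forces $G_{L1}(\frac12)=4^{L+1}$ for every stabilizing controller.

The implication (a) ⇒ (b) does not use the minimum-phase condition.

### 3.2 Comparison with distributed and nonlinear controllers

Suppose that the graph is a tree and that

$$c_{ij}=\lambda_{ij}\,\zeta^{\delta_{ij}}f_{ij},\qquad f_{ij}=f_{ji},\qquad f_{ij}(0)=1, \tag{7}$$

where $\lambda_{ij}\in\mathbb R$, $\delta_{ij}\ge1$, and $f_{ij}$ has no zeros in the open unit disc. Spring and diffusive couplings have this form. Let $\lambda(j,i)$ be the product of the gains, and $\delta(j,i)$ the sum of the delays, along the path from $j$ to $i$.

We now allow $u_i(k)$ to be any measurable function of

$$\{w_j(l):\ l\le k-\delta(j,i),\ 1\le j\le L\}. \tag{8}$$

This includes nonlinear and time-varying controllers that communicate as fast as the plant does, as in the architecture of Vamsi and Elia (2016). Signals are zero before time $0$, and asymptotic mean squares are understood as upper limits.

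**Corollary 3.3.** Let $\mathscr F$ be a family of trees that satisfies Assumption 2.1 and (7). If controllers with information (8) keep all local costs uniformly bounded, then so do decentralized LTI controllers of bounded order.

*Proof.* Let $\mathcal I_i(k)$ be the $\sigma$-algebra generated by the $d_j(l)$ with $l\le k-\delta(j,i)$. Then $\mathcal I_j(l)\subseteq\mathcal I_i(l+\delta(j,i))$. We claim that

$$w_i(k)-\sum_j\lambda(j,i)\,d_j\big(k-\delta(j,i)\big)\quad\text{is }\mathcal I_i(k-1)\text{-measurable}. \tag{9}$$

Assume this at all earlier times. By (1), $w_i(k)$ equals $d_i(k)+\sum_{j\sim i}\lambda_{ij}w_j(k-\delta_{ij})$ up to $\mathcal I_i(k-1)$-measurable terms. Substitute (9) for each $w_j$. The sources on $j$'s side of the edge give the terms claimed. The sources on $i$'s side have crossed the edge twice, so their terms are $\mathcal I_i(k-1)$-measurable, as are the remainders. This proves (9), also when some disturbances are switched off.

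The noise samples displayed in (9) are independent of each other and of $\mathcal I_i(k-1)$. Hence

$$J_i\ge\sum_j\big(\lambda(j,i)^2+\lambda(i,j)^2\big).$$

By (7) and Jensen's formula, the path from $i$ to $j$ has $\mu=\max\{|\lambda(i,j)|,|\lambda(j,i)|\}$. Thus $\sigma\le\max_iJ_i$, and Theorem 3.1 applies. ∎

The symmetry in (7) matters. In Example 2.6, the input term $\alpha\big(w_{i+1}(k-1)-w_{i-1}(k-1)\big)$ respects (8) and turns both couplings into $\alpha\zeta$. For $0.56<\alpha<1$, delayed communication therefore reduces an exponentially growing cost to a bounded one.

### 3.3 Controller construction

We first treat forests. The design variables are the transfer functions $g_i$ from $d_i$ to $w_i$ in the controlled subtree rooted at $i$. Actuator delays fix their first Taylor coefficients, so no single $g_i$ can be made small. Instead, most $g_i$ are given stable inverses, and every $n$-th controller undoes the amplification of the $n-1$ above it.

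**Algorithm 3.4.** Fix $n\ge2$ and a root in each component of the forest. Let $\operatorname{ch}(i)$ denote the children of $i$.

1. From the leaves upward, compute the first $r$ coefficients of the power series
$$\bar g_i:=\Big(a_i-\sum_{j\in\operatorname{ch}(i)}c_{ij}c_{ji}\bar g_j\Big)^{-1}.$$

2. Choose an integer $\nu$ with $\|[\bar g_i^{1/\nu}]-1\|_\infty\le\frac12$ for all $i$. Put $\phi_i:=[\bar g_i^{1/\nu}]^\nu$.

3. If the depth of $i$ is not a positive multiple of $n$, put $g_i:=\phi_i$.

4. Otherwise, let $P$ be the path from the $n$-th ancestor of $i$ to $i$. Let $U$ be the product of the $\phi_j$ over the interior vertices of $P$. By the Fejér–Riesz theorem, there is a real polynomial $\psi$ of degree at most $nr$, with $\psi(0)>0$ and no zeros in the open unit disc, such that $|\psi|^2=|c_P|^2+|c_{\bar P}|^2$ on the circle. With $\theta=1-1/(2nr)$, put
$$\chi(\zeta):=\frac{\psi(\theta\zeta)}{\psi(0)},\qquad g_i:=\frac{[\phi_iU\chi]}{U\chi}.$$
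If $c_P=c_{\bar P}=0$, use $\chi=1$.

5. Put
$$K_i:=\frac1{b_i}\Big(a_i-\sum_{j\in\operatorname{ch}(i)}c_{ij}c_{ji}g_j-\frac1{g_i}\Big). \tag{10}$$

**Proposition 3.5.** There are constants $D_r$ and $D_{r,n}$, depending only on their subscripts, with the following property. Let a forest satisfy Assumption 2.1, let $h$ be its largest depth, and put $\eta_n:=D_r\,n^r\kappa_n^{1/2}$. Then Algorithm 3.4, with a suitable $\nu=\nu(r)$, gives a stabilizing controller with local orders at most $D_{r,n}$ and

$$\|G\|_\infty\le D_{r,n}\Big(\sum_{0\le p\le h/n}\eta_n^{\,p}\Big)^2. \tag{11}$$

If $\eta_n\le\frac12$, then also $\|G'\|_\infty\le D_{r,n}$.

*Proof.* **Local bounds.** We have $\bar g_i(0)=1$, and $c_{ij}c_{ji}$ vanishes to second order at $0$. The coefficient of order $k$ in $\bar g_i$ therefore depends only on local data and on coefficients of order at most $k-2$ in its children. By induction on $k$, the first $r$ coefficients are bounded in terms of $r$ alone.

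Consequently, $[\bar g_i^{1/\nu}]=[\exp(\nu^{-1}\log\bar g_i)]$ tends to $1$ uniformly as $\nu\to\infty$. So $\nu$ can be chosen to depend only on $r$. Then $\phi_i\equiv\bar g_i$ and $2^{-\nu}\le|\phi_i|\le2^\nu$ on $\mathbb D$.

In step 4, write $\psi/\psi(0)=\prod_k(1-t_k\zeta)$, with at most $nr$ factors and $|t_k|\le1$. This shows that $(2nr)^{-nr}\le|\chi|\le2^{nr}$ on $\mathbb D$. Hence every $g_i$ is stable. Its order, $\|g_i\|_\infty$ and $\|g_i'\|_\infty$ are bounded in terms of $r$ and $n$.

Moreover, $g_i\equiv\bar g_i$ for all $i$. The bracket in (10) thus vanishes at $0$ to order at least $r\ge\tau_i$. So $K_i$ is causal and has bounded order.

**Transmission over $n$ edges.** Consider a vertex $i$ treated in step 4. For $|x|\le1$ we have $|1-x|\le\frac2{1+\theta}|1-\theta x|$. Also $(\frac2{1+\theta})^{nr}\le\frac43$, and Jensen's formula gives $\psi(0)\le\sqrt2\,\mu(P)$. Hence $|\psi/\chi|\le2\mu(P)$ on the circle.

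Suppose that $m$ power series have constant term $1$ and that their first $r$ coefficients are bounded by $D\ge1$. Then the coefficient of order $k<r$ in their product is at most $(mD)^k$ in modulus. The function $\phi_iU\chi$ is such a product, with $m\le n+nr$ and $D$ depending only on $r$. We may therefore choose $D_r$ so that $2\|[\phi_iU\chi]\|_\infty\le D_rn^r$. On the circle,

$$|g_iU|\max\{|c_P|,|c_{\bar P}|\}\le\big|[\phi_iU\chi]\big|\,|\psi/\chi|\le D_r\,n^r\mu(P). \tag{12}$$

The resulting bound is trivial if $c_P=c_{\bar P}=0$. Thus the subsystem dynamics and the delays cost only a factor that is polynomial in $n$.

**Factorization.** Write $C=C^\uparrow+C^\downarrow$, where $C^\uparrow$ contains the couplings from children to parents. Put $\Gamma=\operatorname{diag}(g_i)$. Each vertex has at most one parent, so $C^\uparrow\Gamma C^\downarrow$ is diagonal, with entries $\sum_{j\in\operatorname{ch}(i)}c_{ij}g_jc_{ji}$. By (10),

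$$M=(I-C^\uparrow\Gamma)\,\Gamma^{-1}(I-\Gamma C^\downarrow).$$

With $N=\Gamma C^\downarrow$ and $\tilde N=\Gamma(C^\uparrow)^\top$, this gives

$$G=(I-N)^{-1}\,\Gamma\,(I-\tilde N^\top)^{-1}. \tag{13}$$

Both $N$ and $\tilde N$ are stable and nilpotent. Hence $G$ is stable.

**Global bound.** Let $\Pi$ be the coordinate projection onto the vertices whose depth is divisible by $n$. The nonzero entries of $N^n\Pi$ are the products $g_iUc_P$ from step 4, and different columns have disjoint supports. By (12), $\|N^n\Pi\|_\infty\le\eta_n$.

Put $N_0=(I-\Pi)N$. Since $N$ raises depth by one, $N_0^n=0$. Thus $W:=(I-N_0)^{-1}$ is bounded in terms of $r$ and $n$. Furthermore,

$$I-N=(I-\Pi NW)(I-N_0),\qquad \Pi NW\Pi=N^n\Pi.$$

It follows that

$$(I-N)^{-1}=W+W\sum_{0\le p\le h/n}(N^n\Pi)^p\,\Pi NW.$$

The same argument applies to $\tilde N$, with $c_{\bar P}$ in place of $c_P$. This proves (11).

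If $\eta_n\le\frac12$, both inverses in (13) are bounded in terms of $r$ and $n$. Differentiating (13) then bounds $G'$. ∎

The cycles are closed by a quantitative form of sequential loop closing (Mayne, 1973).

**Lemma 3.6.** Let $X$ be a $q\times q$ polynomial matrix with $X(0)=I$ and $\|X\|_\infty\le x$. Let $B$ be diagonal, with entries as in Assumption 2.1. Then there is a causal diagonal $K$ such that $(X-BK)^{-1}$ is stable, with norm bounded in terms of $r,q,x$ only. The orders of the $K_i$ are bounded in terms of $r$, $q$ and $\deg X$.

*Proof.* Split off the first row and column. Put $g=[1/X_{11}]$ and $K_1=(X_{11}-1/g)/b_1$. Then $g$ is bounded in terms of $r$ and $x$, and $K_1$ is causal.

The first diagonal entry of $X-BK$ is $1/g$. Its Schur complement has the same form as $X-BK$, with $X$ replaced by the polynomial matrix $X_{22}-X_{21}gX_{12}$. This matrix is bounded and equals $I$ at $0$. The block inversion formula expresses $(X-BK)^{-1}$ by sums and products of $g$, $X_{12}$, $X_{21}$ and the inverse of the Schur complement. Induction on $q$ completes the proof. ∎

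Taking $X=A-C$ shows that every single network satisfying Assumption 2.1 has a stabilizing decentralized LTI controller. Fixed modes therefore cannot distinguish the scalable families from the others.

*Proof of Theorem 3.1, (b) ⇒ (c).* By Lemma 2.4, $\kappa_n$ decays exponentially, uniformly over $\mathscr F$. Choose one $n$ with $\eta_n\le\frac12$ for all networks. The same $n$ serves for all their subforests.

Let $S$ be any vertex set that meets every cycle, and let $H$ be the remaining forest. Apply Algorithm 3.4 to $H$, and call its closed loop $G_H$. The Schur complement of $M_{HH}$ in $M$ is $X-B_SK_S$, where

$$X:=(A-C)_{SS}-C_{SH}G_HC_{HS},\qquad X(0)=I.$$

By Proposition 3.5, $\|X\|_\infty$ and $\|X'\|_\infty$ have a common bound $x$ that depends neither on the network nor on $S$.

Write $X=\sum_kX_k\zeta^k$ and $X^{(m)}=\sum_{k\le m}X_k\zeta^k$. For a unit vector $y$, the Cauchy–Schwarz inequality and Parseval's identity give

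$$\sum_{k>m}|X_ky|\le m^{-1/2}\Big(\sum_kk^2|X_ky|^2\Big)^{1/2}\le x\,m^{-1/2}.$$

Hence $\|X-X^{(m)}\|_\infty\le xm^{-1/2}$ and $\|X^{(m)}\|_\infty\le2x$.

Let $x_1$ be the bound of Lemma 3.6 for matrices of size at most $r$ and norm at most $2x$. It does not depend on $m$. Fix $m$ with $xx_1m^{-1/2}\le\frac12$, and only now take $S$ from Assumption 2.2 with $R=rm$.

Link two vertices of $S$ if their distance is at most $m$. Each resulting component has at most $r$ vertices, since otherwise $r+1$ of them would lie in a ball of radius $rm$. By (5), the entry $X_{ij}$ vanishes at $0$ to order at least the distance between $i$ and $j$. Thus $X^{(m)}$ is block diagonal with respect to these components.

Applying Lemma 3.6 to each block gives a $K_S$ with bounded local orders and

$$\|(X^{(m)}-B_SK_S)^{-1}\|_\infty\le x_1.$$

By a Neumann series, $Y:=(X-B_SK_S)^{-1}$ is stable, with norm at most $2x_1$. Therefore

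$$G=\begin{pmatrix}G_H+G_HC_{HS}YC_{SH}G_H&G_HC_{HS}Y\\YC_{SH}G_H&Y\end{pmatrix}$$

is stable and uniformly bounded.

The finitely many networks excluded in Assumption 2.2 are stabilized individually by Lemma 3.6. Statement (c) now follows from (2). ∎

**Remark 3.7.** Given $S$, $n$ and $m$, the construction takes $O(L)$ operations on polynomials of bounded degree, including spectral factorizations. The constants are independent of $L$, but can be very large when delays are long or $\sigma$ is large. Optimal constants are not claimed.

## 4. Examples

**Oscillator networks.** Steentjes et al. (2020) discretize

$$m_i\ddot\vartheta_i+\varrho_i\dot\vartheta_i=u_i-\sum_{j\sim i}k_{ij}(\vartheta_i-\vartheta_j)+d_i$$

to first order with sampling time $T$, and measure $\vartheta_i$. Up to a scaling and delay of $d_i$, the result is (1) with $c_{ij}=T^2k_{ij}\zeta^2/m_i$ and $b_i=T^2\zeta^2/m_i$.

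For identical masses $m$ and springs $k>0$, Theorem 3.1 shows that growing rings or strings admit scalable decentralized LTI control exactly when

$$T^2k/m<1.$$

For complete $q$-ary trees of growing depth, the threshold is $\sqrt q\,T^2k/m<1$. Neither threshold changes with the damping, which may be negative, or with additional actuator delays, provided these are uniformly bounded.

**Static supply functions.** Consider the string

$$w_i(k)=4w_i(k-1)+\tfrac12w_{i-1}(k-1)+u_i(k-2)+d_i(k).$$

Here $\mu(P)=2^{-|P|}$, so Theorem 3.1 gives a decentralized controller with squared $\mathscr H_2$ norm $O(L)$.

The decentralized LMIs of Steentjes et al. (2020) cannot certify this for any choice of supply functions. With backward signals equal to zero, static neutral supplies give, for $d_i=0$,

$$V_i(k+1)-V_i(k)\le\pi_{i-1}w_{i-1}(k)^2-(1+\pi_i)w_i(k)^2,$$

where $V_i\ge0$ is the storage and $\pi_0=\pi_L=0$.

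Apply a unit pulse in $w_{i-1}$ to subsystem $i$ at rest. Whatever the controller, $w_i$ equals $2$ two steps later. Downward induction gives $\pi_{i-1}\ge4(1+\pi_i)>0$ for $i\ge2$, so $\pi_1\ge4^{L-1}$.

The storage after a unit impulse in $d_1$ is at least $1+\pi_1$. This is one term of their trace bound on the squared $\mathscr H_2$ norm. Every bound certified in this way is therefore exponential in $L$.

### 4.1 Growth of the optimal cost

For strings with identical couplings, our upper and lower bounds also match, to exponential order, when scalability fails.

**Corollary 4.1.** Consider strings of length $L\to\infty$ that satisfy Assumption 2.1, with $c_{i+1,i}=c_+$ and $c_{i,i+1}=c_-$. Put

$$\Lambda=\exp\big\langle\log\max\{|c_+|,|c_-|\}\big\rangle.$$

Let $J_L^\star$ be the infimum of the squared $\mathscr H_2$ norm of $d\mapsto z$ over all stabilizing decentralized LTI controllers. Then

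$$\lim_{L\to\infty}(J_L^\star)^{1/(2L)}=\max\{1,\Lambda\}.$$

*Proof.* Proposition 2.5(1) and $G(0)=I$ give $J_L^\star\ge\max\{L,\Lambda^{2(L-1)}\}$.

For the upper bound, root the string at a middle vertex, so that $h\le L/2$. Since $\kappa_n\le2\Lambda^{2n}$, we have $\eta_n\le\sqrt2D_rn^r\Lambda^n$. For each fixed $n$, (2) and (11) give

$$\limsup_{L\to\infty}(J_L^\star)^{1/(2L)}\le\max\big\{1,(\sqrt2D_rn^r)^{1/n}\Lambda\big\}.$$

Let $n\to\infty$. ∎

## 5. Conclusions

For scalar networks with bounded local data, delayed minimum-phase actuators and sparse cycles, scalable decentralized LTI $\mathscr H_2$ control exists exactly when the path sum (3) is bounded. Controllers of bounded order then suffice, and they also give a size-independent $\mathscr H_\infty$ bound. On trees whose couplings satisfy (7), the same threshold holds for nonlinear controllers that communicate at the speed of the plant. Vector-valued interconnections, unstable actuator zeros and densely meshed graphs are not covered.
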